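# Limits on the Robustness of Leader-Follower Formations of Underactuated Surface Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This Note studies how the robustness of a chain of $n$ identical underactuated surface vessels scales with $n$, when each vessel measures only its own state and the pose, velocity, and acceleration of its predecessor. The lower bounds hold for every feasible reference with bounded velocity and acceleration, and for every *exact* controller, that is, every causal controller that preserves a zero tracking error in the absence of perturbations. If $\delta\le1$ and $n\delta$ exceeds a constant, then forces and measurement errors of size $\delta$ produce a relative error, in pose and velocity, at least of order $\sqrt{n\delta^3}$ and at least of order $\min\{n\delta^2,\sqrt\delta\}$. Hence, for no $\delta>0$ is the error bounded uniformly in $n$. For controllers with finite local gains, forces alone give this conclusion and the second bound. Fully actuated vessels have no such limitation. Conversely, under persistency of excitation of the reference yaw rate and explicit gain conditions, the PD+ controller of Wang and Loría keeps the error of order $\delta$ while $n\delta$ is small. The largest perturbation that can be tolerated with a fixed, sufficiently large linear gain is then of order $1/n$, and that controller attains this order.

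## I. Introduction

A surface vessel driven by a surge force and a yaw torque cannot push itself sideways. It corrects a lateral error only by combining surge and rotation. Tracking results for such vessels therefore ask the reference to keep moving, typically through persistency of excitation (PE) of its yaw rate—see, e.g., [2]–[4]. When all feasible references are allowed, there are obstructions to asymptotic tracking by a single continuous feedback [5].

Wang and Loría [1] carried the PE approach over to leader-follower formations, with a controller made of linear and saturated linear kinematic laws and a PD+ velocity loop. They establish uniform global asymptotic stability and deduce local input-to-state stability (ISS). These statements concern a fixed number $n$ of vessels. They leave open how the tolerated perturbation depends on $n$, and whether another controller could make it independent of $n$.

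Independence of $n$ is the subject of string stability [6], [7]. The classical impossibility results concern linear controllers [8], [9]. The closest controller-independent result that we know is due to Farnam and Sarlette [10]. It covers identical nonlinear discrete-time controllers for double integrators that use relative measurements only. For steered vehicles, [11] and [12] show, for particular linear laws, that deviations from a *common path* accumulate under predecessor tracking. None of these results applies to the relative errors in [1]. There, each follower feeds forward the acceleration of its predecessor, so the linearized closed loop has a gain independent of $n$. With the same information, fully actuated vessels have a gain independent of $n$ globally.

In this Note, we show that underactuation creates a string instability which the linearization does not reveal and which no exact controller removes. Exactness is not an extra design choice: a controller that tracks all PE references without knowing them in advance is exact. For perturbations of size $\delta\le1$, our results are the following.

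1. For every bounded reference and every exact controller, the worst relative error is at least of order $\min\{n\delta^2,\sqrt\delta\}$ once $n\delta$ exceeds a constant. The vessels ahead of the last one need only bounded speed and thrust for this to happen (Proposition 2).
2. Under the same assumptions, the error is at least of order $\sqrt{n\delta^3}$, so it is unbounded in $n$. Here the yaw rate of the reference is passed down the chain unchanged, but large thrusts appear (Proposition 3).
3. For PE references, the controller of [1] has a gain independent of $n$ while $n\delta$ is small. The order $1/n$ is thus optimal for a fixed linear gain (Propositions 5 and 6). On slalom references, the errors of that controller become unbounded at the same scale (Proposition 7).

The first two bounds use measurement errors. If the controller has finite local gains, forces alone give the first bound and the unboundedness in $n$. We also find the exact range of surge gains for which the nominal system of [1] is stable, which removes the small-gain condition imposed on it (Proposition 4).

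The lower bounds rest on one observation. A path in the space of feasible motions can be laid out along the chain, one short step per vessel, by small perturbations. The last vessel can therefore be made to face a predecessor that behaves very differently from the reference. Spreading a perturbation gradually along a chain is an idea also used in [10]. We borrow the combination of lateral position and sway velocity from [13], and the zero-sideslip point from [14].

Section II formulates the problem and proves the results. Section III works out an example, and Section IV concludes. The Appendix contains the analysis of the nominal system.

## II. Problem Formulation and Main Results

We first describe the admissible controllers and examine one leader-follower pair. We then turn to the chain.

### A. Model and Admissible Controllers

As in [1], the vessels $i=1,\dots,n$ obey

$$\dot q_i=J(q_i)v_i,\qquad M\dot v_i+C(v_i)v_i+Dv_i=G\tau_i+w_i. \tag{1}$$

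Here $q=(p,\theta)\in\mathbb R^3$ consists of the position $p=(x,y)$ and the heading, $v=(v_x,v_y,\omega)$ is the body-frame velocity, $\tau\in\mathbb R^2$ is the control, and $w=(w_x,w_y,w_\omega)$ is a disturbance. We have $J(q)=\operatorname{diag}\{Q(\theta),1\}$, where $Q(\theta)$ is the planar rotation. The matrices $M=\operatorname{diag}\{m_{11},m_{22},m_{33}\}$ and $D=\operatorname{diag}\{d_{11},d_{22},d_{33}\}$ are positive definite, and

$$C(v)=\begin{bmatrix}0&0&-m_{22}v_y\\0&0&m_{11}v_x\\m_{22}v_y&-m_{11}v_x&0\end{bmatrix},\qquad G=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix}.$$

With $a:=m_{11}/d_{22}$ and $b:=d_{22}/m_{22}$, the unactuated equation is

$$\dot v_y=-bv_y-ab\,v_x\omega+w_y/m_{22}. \tag{2}$$

A *motion* is a curve $q(\cdot)$ with locally Lipschitz derivative. We write $[q]:=(q,\dot q,\ddot q)$ and $F[q]:=M\dot v+C(v)v+Dv$, where $v=J(q)^\top\dot q$. A motion is *feasible* if (2) holds with $w_y=0$, that is, if $F[q]=GG^\top F[q]$. Given the initial state, a feasible motion is determined by $v_x$ and $\omega$.

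A motion is *$R$-bounded* if $|\dot q|,|\ddot q|\le R$. The function $F$ is smooth, independent of $p$, and periodic in $\theta$, so it is Lipschitz on each set $\{|\dot q|,|\ddot q|\le R\}$. Relations involving accelerations are meant almost everywhere.

The reference $q_0=q_d$ is feasible and $R_0$-bounded on $[0,\infty)$. This holds whenever it is generated by bounded forces, as in [1]. Vessel $i$ must keep a constant inertial offset from vessel $i-1$, with the same heading. By translation invariance, we take the offsets to be zero. The *relative error* is

$$\chi_i:=(\tilde q_i,\dot{\tilde q}_i),\qquad \tilde q_i:=q_i-q_{i-1}.$$

Vessel $i$ knows its own state and receives the measurement

$$z_i=[q_{i-1}]+\nu_i. \tag{3}$$

A *controller* is a causal map from the signals $(z_i,q_i,\dot q_i)$ to a measurable signal $\tau_i$. It may be nonlinear, discontinuous, time-varying, or dynamic, and it may depend on $i$ and $n$. We assume well-posedness: for locally bounded measurable $(z_i,w_i)$, the closed loop has a unique solution, which depends causally on these data and exists as long as $(q_i,\dot q_i)$ stays bounded. We consider two classes.

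**(C1)** *Exactness.* If $z_i=[\hat q]$ for a feasible motion $\hat q$, if $w_i=0$, and if $q_i$ and $\hat q$ have the same initial state, then $q_i=\hat q$.

**(C2)** *Finite local gains.* There is a nondecreasing function $L$, independent of $i$ and $n$, with the following property. Let $z_i=[\hat q]$, with $\hat q$ feasible and $R$-bounded on $[0,t]$. Let $q_i$ be a motion with the same initial state as $\hat q$, such that $\rho:=\sup_{[0,t]}|(q_i-\hat q,\dot q_i-\dot{\hat q})|\le1$. Then

$$|\tau_i-G^\top F[\hat q]|\le L(R)\rho\quad\text{on }[0,t]. \tag{4}$$

Condition (C2) implies (C1), by taking $\rho=0$. It describes a feedforward term plus a locally Lipschitz feedback, possibly with stable filters. Exact controllers with sliding modes or integral action fall under (C1).

*Remark 1:* Suppose that one controller makes the zero error an equilibrium for every bounded feasible reference with PE yaw rate. Any finite piece of a feasible motion extends to such a reference, by holding $v_x$ constant and ramping $\omega$ to $1$. By causality, the controller satisfies (C1).

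Let all vessels start with $\chi_i(0)=0$. We define

$$E_n(\delta):=\sup\Big\{\max_{i\le n}\|\chi_i\|_\infty:\ \|w_i\|_\infty\le\delta,\ \|\nu_i\|_\infty\le\delta\ \text{ for all } i\Big\},$$

where a finite escape counts as $+\infty$. The same supremum with $\nu_i=0$ is denoted by $E_n^w(\delta)$. To treat both classes at once, we set

$$\mathcal E_n:=E_n\ \text{ under (C1)},\qquad \mathcal E_n:=E_n^w\ \text{ under (C2)},$$

and we call the corresponding perturbations *admissible*.

The letters $c$ and $K$ denote positive constants that may change from line to line and never depend on $n$ or $\delta$. In the lower bounds of Section II-C, they depend only on $M$, $D$, and $R_0$, and under (C2) also on $L$.

*Remark 2:* Suppose that the vessels were fully actuated, with $G=I$. Write $z_i=(z^0,z^1,z^2)$ and $\nu_i=(\nu^0,\nu^1,\nu^2)$. Let $\tau_i$ be the value of $F$ at $\big(q_i,\dot q_i,\,z^2-2(\dot q_i-z^1)-(q_i-z^0)\big)$. This exact controller gives

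$$\ddot{\tilde q}_i+2\dot{\tilde q}_i+\tilde q_i=J(q_i)M^{-1}w_i+\nu^0+2\nu^1+\nu^2.$$

Hence $E_n(\delta)\le K\delta$ for all $n$ and all $\delta$. The limitations below are thus caused by underactuation.

### B. One Leader-Follower Pair

We drop the index of the follower and mark its predecessor with a prime. The body-frame error $e=(e_x,e_y,e_\theta):=J(q)^\top\tilde q$ satisfies $|e|=|\tilde q|$ and

$$\begin{aligned}\dot e_x&=\omega e_y+v_x-v_x'\cos e_\theta-v_y'\sin e_\theta,\\ \dot e_y&=-\omega e_x+v_y+v_x'\sin e_\theta-v_y'\cos e_\theta,\\ \dot e_\theta&=\omega-\omega'.\end{aligned} \tag{5}$$

Since $\|J(q)-J(q')\|\le|e_\theta|$, we have

$$|v-v'|\le|\dot{\tilde q}|+|v'||e_\theta|,\qquad |\dot{\tilde q}|\le|v-v'|+|v'||e_\theta|. \tag{6}$$

Two quantities express the lack of a side force. The first is $\zeta:=e_y+(v_y-v_y')/b$. If the predecessor is feasible, then (2) and (5) give

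$$\dot\zeta=-\omega e_x+v_x'\sin e_\theta+v_y'(1-\cos e_\theta)-a(v_x\omega-v_x'\omega')+w_y/d_{22}. \tag{7}$$

The second is the lateral component of the relative velocity,

$$\sigma:=\big[J(q)^\top\dot{\tilde q}\big]_2=(v_y-v_y')+v_x'\sin e_\theta+v_y'(1-\cos e_\theta). \tag{8}$$

The next statement shows that small perturbations can impose a prescribed motion on a follower. From now on, all motions start from the initial state of the reference.

**Proposition 1 (Steering).** *Assume (C1) or (C2). There is a nondecreasing function $\Lambda\ge1$, with $\Lambda\equiv1$ under (C1), such that the following holds for every $\delta\in(0,1]$ and every interval $\mathcal I=[0,t_1]$ or $\mathcal I=[0,\infty)$.*

1. *Let $q'$ and $\hat q$ be feasible. Suppose that, on $\mathcal I$, $q'$ is $R$-bounded and $|[\hat q]-[q']|\le\delta/\Lambda(R)$. If $q_{i-1}=q'$ on $\mathcal I$, then some admissible perturbation of vessel $i$ gives $q_i=\hat q$ on $\mathcal I$.*
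2. *Let $q^s$, $s\in[0,1]$, be feasible motions with $q^0=q_d$. Suppose that, on $\mathcal I$, they are $R$-bounded and $|[q^s]-[q^r]|\le\ell|s-r|$. If $n\ge2$ and $(n-1)\delta\ge\ell\Lambda(R)$, then some admissible perturbations give $q_i=q^{i/(n-1)}$ on $\mathcal I$ for all $i\le n-1$.*

*Proof:* Under (C1), take $w_i=0$ and $\nu_i=[\hat q]-[q']$ on $\mathcal I$. The controller then receives $[\hat q]$, so $q_i=\hat q$.

Under (C2), let $\tau_i$ be the output of the controller when it is fed with $z_i=[q']$ and $q_i=\hat q$. Define

$$w_i:=F[\hat q]-G\tau_i=\big(F[\hat q]-F[q']\big)+G\big(G^\top F[q']-\tau_i\big).$$

With this disturbance, $\hat q$ solves the closed loop, so it is the solution. Let $L_F(R)$ be the Lipschitz constant of $F$ on $\{|\dot q|,|\ddot q|\le R+1\}$. By (4), the choice $\Lambda:=1+L+L_F$ gives $|w_i|\le\delta$.

In both cases the perturbation is set to zero outside $\mathcal I$. Item 2 follows by applying item 1 to vessels $1,\dots,n-1$ in turn. ∎

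### C. Lower Bounds for Formation Tracking

We use Proposition 1 in two ways. First, we bring the predecessor of the last vessel to a halt, so that the excitation of the reference never reaches the end of the chain.

**Proposition 2 (Loss of excitation).** *Assume (C1) or (C2). There are $c,K>0$ such that, whenever $\delta\in(0,1]$ and $n\delta\ge K$,*

$$\mathcal E_n(\delta)\ge c\min\{n\delta^2,\sqrt\delta\}. \tag{9}$$

*During the maneuver that proves (9), the velocities, accelerations, and controls of vessels $1,\dots,n-1$ are bounded independently of $n$ and $\delta$.*

*Proof:* We establish the following:

1) vessel $n-1$ can be given zero surge and yaw velocities for a time of order $n\delta$;

2) during that time, vessel $n$ cannot resist a side force with a small error.

**Item 1)** Let $\psi(t):=\min\{t,1\}$. For $(s,r)\in[0,1]^2$, consider the feasible motion with

$$v_x=(1-s\psi)v_{xd},\qquad \omega=(1-r\psi)\omega_d.$$

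Since (2) is a stable filter, all these motions are $R_1$-bounded on $[0,\infty)$, with $R_1$ depending only on $M$, $D$, and $R_0$. We follow the parameter path $(0,0)\to(1,0)\to(1,1)$.

On the first leg, $\theta=\theta_d$, and $\partial_sv$ and $\partial_s\dot v$ are bounded. Hence $\partial_s\dot q$ and $\partial_s\ddot q$ are bounded, and $|\partial_sq|\le Kt$.

On the second leg, $\partial_r\omega$ and $\partial_r\dot\omega$ are bounded, and $|\partial_r\theta|\le Kt$. Moreover, $v_x$ does not depend on $r$ and vanishes for $t\ge1$. By (2), the signals $v_y$, $\dot v_y$, $\partial_rv_y$, and $\partial_r\dot v_y$ are bounded by $Ke^{-bt}$. From $\dot p=Q(\theta)(v_x,v_y)^\top$ we obtain

$$|\partial_r\dot p|+|\partial_r\ddot p|\le K(1+t)e^{-bt},$$

so $\partial_rp$ is bounded.

Therefore, for every $H\ge1$, the path satisfies the hypotheses of item 2 of Proposition 1 on $[0,1+H]$, with $R=R_1$ and $\ell=K_1H$ for a constant $K_1$. We choose

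$$H:=\frac{(n-1)\delta}{K_1\Lambda(R_1)}.$$

If $n\delta$ is large enough, then $H\ge1$ and $H\ge cn\delta$. Vessel $n-1$ then has $v_x'=\omega'=0$ on $[1,1+H]$. Vessels $1,\dots,n-1$ follow $R_1$-bounded motions, so their controls are bounded as well.

**Item 2)** Apply $w_n=(0,\delta,0)$ and $\nu_n=0$. Let $\varepsilon:=\mathcal E_n(\delta)$. We may assume that $\varepsilon\le1$, since otherwise (9) holds with $c=1$. On $[1,1+H]$, (6) gives

$$|\omega|+|v_x|+|e|+|\zeta|\le K\varepsilon.$$

All the terms in (7) but the last are then zero or quadratic in $\varepsilon$, so

$$\dot\zeta\ge\delta/d_{22}-K\varepsilon^2.$$

If $K\varepsilon^2\ge\delta/(2d_{22})$, then $\varepsilon\ge c\sqrt\delta$. Otherwise, integration gives $H\delta/(2d_{22})\le2K\varepsilon$, so $\varepsilon\ge cn\delta^2$. ∎

The bound (9) saturates as $n\to\infty$. To show that the error is unbounded, we give the last vessel a small heading error and then accelerate its predecessor abruptly. The follower has no time to turn, and it cannot match the lateral part of that acceleration.

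**Proposition 3 (Surge burst).** *Assume (C1) or (C2). There are $K>0$ and a nondecreasing unbounded function $\varrho$, independent of $n$ and $\delta$, such that, whenever $\delta\in(0,1]$ and $n\delta\ge K$,*

$$\mathcal E_n(\delta)\ge\delta\,\varrho(n\delta). \tag{10}$$

*Under (C1), one may take $\varrho(x)=c\sqrt x$. In both cases, $\mathcal E_n(\delta)\to\infty$ as $n\to\infty$, for every $\delta>0$.*

*Proof:* We construct the perturbations and then estimate the error.

**Item 1) The predecessor.** Let $\lambda\ge1$ and $h:=1/\lambda$. The constants below do not depend on $\lambda$. Consider the feasible motions $q^s$ with

$$\omega=\omega_d,\qquad v_x=v_{xd}+s\lambda^2\max\{t-1,0\}.$$

They coincide with $q_d$ on $[0,1]$. On $[0,1+h]$, we have $|\partial_sv_x|\le\lambda$ and $|\partial_s\dot v_x|\le\lambda^2$. By (2), $|\partial_sv_y|\le K$ and $|\partial_s\dot v_y|\le K\lambda$. Thus, item 2 of Proposition 1 applies with $R=\ell=K_2\lambda^2$ for a constant $K_2\ge1$, provided that

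$$n\delta\ge2K_2\lambda^2\Lambda(K_2\lambda^2). \tag{11}$$

On $[1,1+h]$, vessel $n-1$ then satisfies

$$\omega'=\omega_d,\qquad |v_y'|\le K,\qquad |v'|\le K\lambda. \tag{12}$$

Also, $|v'(1)|\le R_0$ and $v_x'(1+h)\ge\lambda-R_0$.

**Item 2) The heading error.** For $\phi\in(0,1]$, let $\hat q$ be the feasible motion with $v_x=v_{xd}$ and $\theta=\theta_d+\phi t^2$. On $[0,1]$, we have $|[\hat q]-[q_d]|\le K_3\phi$ for a constant $K_3\ge1$. We set

$$\phi:=\frac{\delta}{K_3\Lambda(R_0)}.$$

By item 1 of Proposition 1, we can impose $q_n=\hat q$ on $[0,1]$, so that $e_\theta(1)=\phi$. For $t>1$, we take $w_n=0$ and $\nu_n=0$.

**Item 3) The estimate.** Suppose that $\mathcal E_n(\delta)\le\kappa\lambda\phi$ for some $\kappa\in(0,1/2]$. On $[1,1+h]$, we have $|\dot e_\theta|\le\kappa\lambda\phi$, and therefore

$$\phi/2\le e_\theta\le3\phi/2.$$

By (6) and (12), $|v-v'|\le K\lambda\phi$ on this interval, and $|v_y-v_y'|\le\kappa\lambda\phi+R_0\phi$ at $t=1$. Both vessels satisfy (2) without disturbance, so

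$$\frac{d}{dt}(v_y-v_y')=-b(v_y-v_y')-ab\big[v_x'\dot e_\theta+(v_x-v_x')(\omega_d+\dot e_\theta)\big].$$

Since $\phi\le1$, the right-hand side is at most $K\lambda\phi(1+\kappa\lambda)$ in absolute value. Integration over a time $h=1/\lambda$ gives

$$|v_y-v_y'|\le K\phi(1+\kappa\lambda)\quad\text{at }t=1+h.$$

At the same instant, $\sin e_\theta\ge\phi/4$ and $|v_y'|(1-\cos e_\theta)\le K\phi$. For $\lambda\ge R_0$, (8) now yields

$$\kappa\lambda\phi\ \ge\ \sigma(1+h)\ \ge\ \phi\big(\lambda/4-K_4-K_4\kappa\lambda\big),$$

where $K_4$ does not depend on $\kappa$ or $\lambda$. This is false if $\kappa=1/(8(1+K_4))$ and $\lambda>8K_4$.

Hence there are constants $c$ and $\lambda_0$ such that $\mathcal E_n(\delta)\ge c\lambda\delta$ for every $\lambda\ge\lambda_0$ that satisfies (11). We define $\varrho(n\delta)$ as $c$ times the supremum of these $\lambda$. This function is nondecreasing and unbounded, and it is a multiple of $\sqrt{n\delta}$ when $\Lambda\equiv1$. The last assertion extends to $\delta>1$ because $\mathcal E_n$ is nondecreasing. ∎

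*Remark 3:* The two proofs use different parts of (C1). Proposition 2 needs exactness only for $R_1$-bounded motions. Proposition 3 needs it only for motions whose yaw rate is $\omega_d$, up to a change of size $O(\delta)$ on $[0,1]$. The latter is relevant to [1], whose hypotheses restrict the yaw rate of the reference but allow any bounded surge force.

### D. Order Optimality of the PD+ Controller

The controller of [1, Eqs. (47)–(49)], with the same gains on all vessels, is

$$\begin{aligned}v_x^*&=v_x'-k_xe_x,\qquad \omega^*=\omega'-k_\theta\tanh e_\theta,\\ \dot v_y^*&=-bv_y^*-ab\,v_x^*\omega^*,\qquad v_y^*(0)=v_y(0),\\ \tau&=G^\top\big(M\dot v^*+C(v)v^*+Dv^*-K_d\tilde v\big),\end{aligned} \tag{13}$$

where $\tilde v:=v-v^*$ and $K_d=\operatorname{diag}\{k_{dx},0,k_{d\omega}\}\ge0$. Our initialization agrees with that of [1], since $\chi_i(0)=0$. The derivative $\dot v^*$ is evaluated by means of (5), and $e$, $v'$, and $\dot v'$ are computed algebraically from the measurement (3).

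Let $\bar v_y:=v_y^*-v_y'$. If $\nu=0$ and the predecessor is feasible, the closed loop consists of (5) and

$$\dot{\bar v}_y=-b\bar v_y-ab(v_x^*\omega^*-v_x'\omega'), \tag{14}$$

$$M\dot{\tilde v}=-[C(v)+D+K_d]\tilde v-(0,\ m_{11}\omega^*\tilde v_x,\ 0)^\top+w. \tag{15}$$

This controller satisfies (C2). Indeed, in the setting of (C2), equations (6) and (14) bound $e$, $v-v'$, and $\bar v_y$ by a multiple of $\rho$ that depends only on $R$ and on the fixed parameters. Moreover, $\tau$ is a smooth function of $(e,v-v',\bar v_y,v',\dot v')$ that equals $G^\top F[q']$ when its first three arguments vanish.

For $v'=v_d$, $e_\theta=0$, and $\tilde v=0$, we obtain the nominal system

$$\dot e_x=-k_xe_x+\omega_de_y,\qquad \dot e_y=-\omega_de_x+\bar v_y,\qquad \dot{\bar v}_y=-b\bar v_y+abk_x\omega_de_x. \tag{16}$$

We say that $\omega_d$ is PE if there are $\mu,T>0$ such that

$$\int_t^{t+T}\omega_d(s)^2\,ds\ge\mu\qquad\forall\,t\ge0. \tag{17}$$

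In [1, Prop. 2], stability of (16) is obtained for small $k_x$ and under a small-gain restriction on $\omega_d$. The exact condition is the following; its proof is in the Appendix.

**Proposition 4 (Nominal system).** *Let $\omega_d$ be bounded, Lipschitz, and PE, and let $k_x>0$. The origin of (16) is uniformly globally exponentially stable if and only if $k_x<d_{22}/m_{11}$.*

**Proposition 5 (Upper bound).** *Consider the controller (13). Suppose that $\omega_d$ is PE and that*

$$0<k_x<\frac{d_{22}}{m_{11}},\qquad k_\theta>0,\qquad d_{11}+k_{dx}>\frac{m_{11}^2\|\omega_d\|_\infty^2}{4d_{22}}. \tag{18}$$

*Then there are $c_0,\gamma_0>0$, independent of $n$, such that $E_n(\delta)\le\gamma_0\delta$ whenever $n\delta\le c_0$.*

*Proof:* For one pair, let $X:=(e_x,e_y,\bar v_y,e_\theta,\tilde v)$. Here $e$, $v_x^*$, and $\omega^*$ are evaluated with the true motion of the predecessor, and $v_y^*$ is the state of the controller. Then $X(0)=0$ and

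$$\dot X=f(X,v')+\Delta.$$

The field $f$ is given by (5), (14), and (15) with $w=0$. It is smooth, and $f(0,\cdot)=0$. The term $\Delta$ collects the disturbance $w$, the sway disturbance of the predecessor, and the effect of $\nu$ on $\tau$ and $\dot v_y^*$. Therefore, $|\Delta|\le K\delta$ as long as $\delta\le1$, $|X|\le1$, and $|v'-v_d|+|\dot v'-\dot v_d|\le1$.

The matrix $\mathcal A(t):=\partial_Xf(0,v_d(t))$ is bounded and block triangular. Its first diagonal block is (16), and its second is $-k_\theta$. Its third is (15) with $v=v_d$, $\omega^*=\omega_d$, and $w=0$. Along the latter system, the skew symmetry of $C$ gives

$$\frac{d}{dt}\,\frac12\tilde v^\top M\tilde v=-\tilde v^\top[D+K_d]\tilde v-m_{11}\omega_d\tilde v_x\tilde v_y,$$

which is uniformly negative definite by (18). Together with Proposition 4, this shows that the transition matrix of $\mathcal A$ is bounded by $K_5e^{-\alpha(t-s)}$ for some $K_5,\alpha>0$.

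Choose $\eta\in(0,1]$ such that $|f(X,v')-\mathcal A(t)X|\le\frac{\alpha}{2K_5}|X|$ whenever $|X|\le\eta$ and $|v'-v_d|\le\eta$. Suppose that

$$|v'-v_d|+|\dot v'-\dot v_d|\le\eta\quad\text{on }[0,\infty). \tag{19}$$

As long as $|X|\le\eta$, variation of constants gives

$$\sup_{[0,t]}|X|\le\tfrac12\sup_{[0,t]}|X|+K\delta.$$

Hence $|X|\le K\delta$ for all time, provided that $\delta$ is below a constant.

Next, we have

$$v-v'=(-k_xe_x,\ \bar v_y,\ -k_\theta\tanh e_\theta)+\tilde v.$$

The bounds on $X$ and $\dot X$ thus give $|v-v'|+|\dot v-\dot v'|\le K_6\delta$, and (6) gives $|\chi|\le\gamma_0\delta$. These constants are the same for all pairs.

Condition (19) holds for the first pair. By induction, $|v_i-v_d|+|\dot v_i-\dot v_d|\le K_6i\delta$, so (19) holds for every pair if $K_6n\delta\le\eta$. The statement follows for $c_0$ small enough. ∎

We now compare the two sides. The *robustness radius at gain $\gamma$* is

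$$\delta_n(\gamma):=\sup\{\bar\delta\ge0:\ \mathcal E_n(\delta)\le\gamma\delta\ \text{ for all }\delta\le\bar\delta\}.$$

**Proposition 6 (Optimal order).** *Under (C1) or (C2), there is $K>0$ such that*

$$\delta_n(\gamma)\le\frac{K\gamma}{n}\qquad\text{for all }\gamma\ge1\text{ and }n\ge K\gamma^3.$$

*Under the assumptions of Proposition 5, the controller (13) achieves $\delta_n(\gamma)\ge c_0/n$ for all $\gamma\ge\gamma_0$ and all $n$, with or without measurement errors.*

*Proof:* Let $c_1\le1$ and $K_7$ be the constants of Proposition 2. Set $K_8:=\max\{K_7,2/c_1\}$ and $\delta:=K_8\gamma/n$. Then $n\delta\ge K_7$ and $c_1n\delta^2\ge2\gamma\delta$. If $n\ge4K_8\gamma^3/c_1^2$, then also $\delta\le1$ and $c_1\sqrt\delta\ge2\gamma\delta$. Hence $\mathcal E_n(\delta)\ge2\gamma\delta$, which proves the first claim. The second is Proposition 5. ∎

For the controller (13), more than the linear gain can be lost at this scale. We call the reference a *slalom* if $\sup_t|\theta_d(t)|<\pi/2$ and the coordinate $y_d$ is bounded.

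**Proposition 7 (Unbounded errors).** *Consider the controller (13), with any fixed gains, and a slalom reference. There are $c,K>0$ such that, if $\delta\in(0,1]$ and $n\delta\ge K$, then some forces $\|w_i\|_\infty\le\delta$ give $e_{yn}(t)\ge c\delta(t-2)$ for all $t\ge2$. In particular, $E_n^w(\delta)=\infty$.*

*Proof:* We straighten the slalom along the chain, and then let the last vessel drift.

**Item 1) Straightening.** Following [14], we associate with a motion the zero-sideslip point $P:=p+r$, where $r:=Q(\theta)(av_x,\ v_y/b)^\top$. Then

$$\dot p=A(\theta)r,\qquad A(\theta):=Q(\theta)\operatorname{diag}\{1/a,\,b\}Q(\theta)^\top.$$

The second component of $Q(\theta)^\top\dot P$ is $v_y+\dot v_y/b+av_x\omega$. Thus, a motion is feasible if and only if $\dot P$ is parallel to the heading.

For the reference, write $P_d=(X_d,Y_d)$. Then $\dot P_d$ and $Y_d$ are bounded, and $\dot Y_d=\dot X_d\tan\theta_d$. Let $\psi$ now be a smooth function with values in $[0,1]$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. For $s\in[0,1]$, define

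$$\begin{aligned}\theta^s&:=\arctan\big((1-s\psi)\tan\theta_d\big),\\ \dot P^s&=\big(\dot X_d,\ (1-s\psi)\dot Y_d\big),\qquad P^s(0)=P_d(0),\\ \dot r^s&=-A(\theta^s)r^s+\dot P^s,\qquad r^s(0)=r_d(0),\end{aligned}$$

and $p^s:=P^s-r^s$. Since $\dot p^s=A(\theta^s)r^s$, the motion $q^s=(p^s,\theta^s)$ has zero-sideslip point $P^s$, so it is feasible. It starts from the initial state of the reference, and $q^0=q_d$.

The signals $\theta^s$, $\dot\theta^s$, $\ddot\theta^s$, and $\dot P^s$ are bounded on $[0,\infty)$, together with their derivatives in $s$. So is $\partial_sP^s=(0,-\int_0^t\psi\dot Y_d)$, because $Y_d$ is bounded. Since $A\ge\min\{1/a,b\}I$, the signals $r^s$, $\dot r^s$, $\partial_sr^s$, and $\partial_s\dot r^s$ are bounded as well.

Item 2 of Proposition 1 therefore applies on $[0,\infty)$, with constant $R$ and $\ell$. For $n\delta\ge K$, we can impose $q_{n-1}=q^1$, whose heading is zero for $t\ge1$.

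**Item 2) Drift.** Consider $q_n=q_{n-1}+(0,g,0)$, where $g(0)=0$ and $\dot g(t)=\beta\psi(t-1)$. Along this motion, $e=(0,g,0)$, $v^*=v'$, and $\tilde v=(0,\dot g,0)$. By (15), it is the closed-loop solution for

$$w_n=\big(0,\ m_{22}\ddot g+d_{22}\dot g,\ -m_{11}v_x'\dot g\big).$$

Since $v_x'$ is bounded, $\|w_n\|_\infty\le\delta$ for $\beta=c\delta$. Finally, $g(t)\ge\beta(t-2)$. ∎

*Remark 4:* In a directed spanning tree, each vessel depends only on its ancestors. The results therefore hold for trees, with $n$ equal to the depth.

## III. Example

We illustrate the results by an explicit calculation. Take the vessel of [1, Sec. III], for which $m_{11}=1.012$, $d_{11}=3.436$, and $d_{22}=18.99$. Take also the gains used there, $k_x=k_\theta=0.2$ and $K_d=\operatorname{diag}\{10,0,10\}$. We define the reference through its heading and its zero-sideslip point:

$$\theta_d=\sin t,\qquad \dot P_d=\big(1,\ \tan(\sin t)\big),\qquad \dot r_d=-A(\theta_d)r_d+\dot P_d,\qquad p_d=P_d-r_d.$$

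This motion is feasible, with bounded velocity and acceleration. It is a slalom, because $|\theta_d|\le1$ and $\tan(\sin t)$ is periodic with zero mean.

The yaw rate $\omega_d=\cos t$ satisfies (17) with $T=\pi$ and $\mu=\pi/2$. It also satisfies the small-gain restriction [1, Eq. (27)], since

$$\max\{\|\omega_d\|_\infty,\|\dot\omega_d\|_\infty\}^3=1<\frac{d_{22}}{m_{11}}\cdot\frac{\mu^2}{4\mu T+T^2}\approx1.56.$$

The conditions (18) hold as well; the threshold on $k_x$ is $d_{22}/m_{11}\approx18.76$. Propositions 5 and 7 then give, for $\delta\le1$,

$$E_n^w(\delta)\le\gamma_0\delta\ \text{ if }\ \delta\le c_0/n,\qquad E_n^w(\delta)=\infty\ \text{ if }\ \delta\ge K/n.$$

For this reference, the largest disturbance for which local ISS holds, with any gain function, is therefore of order exactly $1/n$.

## IV. Conclusion

For chains of underactuated vessels that measure only their predecessors, no exact controller keeps the relative errors bounded independently of the number of vessels under small forces and measurement errors. With finite local gains, forces alone suffice to prevent it. For PE references and a fixed, sufficiently large linear gain, the optimal robustness radius is of order $1/n$, and the controller of [1] attains that order.

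We have not shown that (9) and (10) are tight when $n\delta$ is large. In particular, if a fixed error tolerance replaces the linear gain, our results for exact controllers place the best radius only between the orders $n^{-1}$ and $n^{-1/3}$. Controllers that relay the reference along the chain, or that give up exactness, lie outside the lower bounds.

## Appendix: Proof of Proposition 4

Let $\kappa:=ak_x$, $u:=\bar v_y/b$, and $\zeta:=e_y+u$. Then (16) becomes

$$\dot e_x=-k_xe_x+\omega_d(\zeta-u),\qquad \dot u=-bu+\kappa\omega_de_x,\qquad \dot\zeta=-(1-\kappa)\omega_de_x.$$

If $\kappa=1$, then $\zeta$ is constant and the origin is not attractive. If $\kappa\ne1$, the function

$$V:=\frac12\Big(e_x^2+\frac{u^2}{\kappa}+\frac{\zeta^2}{1-\kappa}\Big)\qquad\text{satisfies}\qquad \dot V=-k_xe_x^2-\frac b\kappa u^2.$$

For $\kappa>1$, $V$ takes negative values arbitrarily close to the origin. Solutions that start there do not converge to zero, since $V$ is nonincreasing.

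For $\kappa<1$, $V$ is positive definite. We make it strict by the construction of [15], which is also used in [1]. The function

$$\Upsilon(t):=-\frac1T\int_t^{t+T}\!\!\int_t^m\omega_d(s)^2\,ds\,dm$$

is bounded, and (17) gives $\dot\Upsilon\le\omega_d^2-\mu/T$. With $\xi:=(e_x,u)$, we have

$$\frac{d}{dt}(-\omega_de_x\zeta)\le-\omega_d^2\zeta^2+K|\xi|(|\xi|+|\zeta|),\qquad \frac{d}{dt}(\Upsilon\zeta^2)\le\Big(\omega_d^2-\frac\mu T\Big)\zeta^2+K|\xi||\zeta|.$$

Hence $W:=NV-\omega_de_x\zeta+\Upsilon\zeta^2$ satisfies

$$\dot W\le-cN|\xi|^2-\frac\mu T\zeta^2+K|\xi|(|\xi|+|\zeta|).$$

For $N$ large enough, $W$ lies between two positive definite quadratic forms, and $\dot W$ is uniformly negative definite. Exponential stability follows. Since $\kappa<1$ is equivalent to $k_x<d_{22}/m_{11}$, the proof is complete. ∎

## References

[1] B. Wang and A. Loría, "Leader-follower formation and tracking control of underactuated surface vessels," arXiv:2407.18844, 2024.

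[2] K. Y. Pettersen and H. Nijmeijer, "Underactuated ship tracking control: Theory and experiments," *Int. J. Control*, vol. 74, no. 14, 2001.

[3] Z.-P. Jiang, "Global tracking control of underactuated ships by Lyapunov's direct method," *Automatica*, vol. 38, no. 2, 2002.

[4] E. Lefeber, K. Y. Pettersen, and H. Nijmeijer, "Tracking control of an underactuated ship," *IEEE Trans. Control Syst. Technol.*, vol. 11, no. 1, 2003.

[5] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Syst.*, vol. 16, 2004.

[6] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, no. 3, 1996.

[7] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

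[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[9] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[11] S. Li, S. Darbha, and Y. Zhou, "Robust lateral string stability and error attenuation for heterogeneous vehicle platoons," arXiv:2611.30307, 2026.

[12] N. Kumar, S. Li, and S. Darbha, "Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty," arXiv:2611.20320, 2026.

[13] F. Mazenc, K. Pettersen, and H. Nijmeijer, "Global uniform asymptotic stabilization of an underactuated surface vessel," *IEEE Trans. Autom. Control*, vol. 47, no. 10, 2002.

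[14] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels—Part I: Stabilization in polar coordinates," arXiv:2611.28620, 2026.

[15] M. Maghenem and A. Loría, "Strict Lyapunov functions for time-varying systems with persistency of excitation," *Automatica*, vol. 78, 2017.
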